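# Overspending Coverage at Test Time: Slack, Compute, & an Integer Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract:** A verifier-guided sampler is commonly compared with the best policy in a $\chi^2$-ball around the generator. We ask how much computation it can save by leaving that ball by a controlled amount. Let the comparator have divergence at most $\beta-1$, where $\beta\ge2$, and allow the sampler, which does not know the score distribution, $c$ times as much. For every real $c\ge1$, we prove that the minimax expected number of proposals for sub-optimality $\varepsilon$ is
$$\Theta\big(\beta\,\varepsilon^{-2^k/(2^k-1)}\big),\qquad k=\lfloor c\rfloor .$$
Thus the exponent responds only to *whole copies* of the budget. It is $2$ at $c=1.99$, drops to $4/3$ at $c=2$, and drops to $8/7$ at $c=3$. Matching the cost of a sampler that knows the target takes $(1+o(1))\log_2\log_2(1/\varepsilon)$ copies. The staircase disappears for fixed batch sizes, ends early for verifiers with few score values, and recurs for every power divergence of order greater than one.

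## 1 Motivations & Contributions

Mukherjee et al. (2025) study test-time verification as the problem of sampling from the best policy that the generator *covers*, in the sense of a $\chi^2$-constraint. Their algorithms fall into two groups. Rejection sampling and maximal coupling respect the constraint, but must be told the generator's mass on the verifier's accepted set. Accept-if-correct and Best-of-$N$ need no such information, but can violate the constraint.

That analysis treats a violation as a yes-or-no matter. Yet coverage serves to limit the damage done by verifier errors, and doubling the divergence increases the usual bound on this damage by at most a factor $\sqrt2$. A moderate violation may therefore be worth its price.

> *How many proposals does an uninformed sampler save if it may exceed the coverage budget by a factor $c$?*

**I. Framework.** We give the comparator and the sampler separate radii, whose ratio $c$ is the *slack*. The verifier may assign graded scores. The sampler must meet its own radius on every instance, without knowing the score distribution.

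**II. Geometry of compute vs. slack.** We determine the minimax cost up to constants for every fixed $c\ge1$, including the integers at which the exponent jumps. We also locate, to first order, the slack at which knowing the target stops being an advantage.

**III. Algorithms and their properties.** The optimal rates are attained by *layered resampling* (LR). It cuts the likelihood ratio into $\lfloor c\rfloor$ horizontal layers and gives each layer one copy of the budget. LR draws a single batch of random size, whereas the lower bound allows arbitrary sequential stopping. Batches of deterministic size gain nothing in the exponent.

| Slack $c$ | $[1,2)$ | $[2,3)$ | $[3,4)$ | $[k,k+1)$ | $\log_2\log_2(4/\varepsilon)+2$ |
|---|---|---|---|---|---|
| Sequential | $\varepsilon^{-2}$ | $\varepsilon^{-4/3}$ | $\varepsilon^{-8/7}$ | $\varepsilon^{-2^k/(2^k-1)}$ | $\varepsilon^{-1}$ |
| Batched | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\Omega(\varepsilon^{-2}/c)$ |

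*Table 1: Order of the minimax number of proposals, in units of $\beta$.*

The upper bound $\beta/\varepsilon^2$ follows, up to a logarithm, from Levy et al. (2020). Our contribution is the dependence on $c$. Appendix A reviews earlier work.

## 2 Formulation: Test-time Verification with Slack

Fix a prompt. An *instance* consists of a response law $\mu$ on a Polish space and a measurable verifier $r$ with values in $[0,1]$. Write $\nu(r)=\int r\,d\nu$ and $\chi^2(\nu\|\mu)=\int(d\nu/d\mu)^2d\mu-1$. Unless stated otherwise, $\beta\ge2$. We set
$$B\triangleq\beta-1,\qquad \Pi(\beta)\triangleq\{\nu\ll\mu:\chi^2(\nu\|\mu)\le B\}.$$

A sampler $\mathfrak A$ knows $\beta$, $c$ and $\varepsilon$. It observes i.i.d. responses $Y_n\sim\mu$ and their scores $r(Y_n)$, and it may randomize. At a stopping time $\tau$ it returns one of its draws, whose law we denote by $\nu_{\mathfrak A}$. The sampler is *admissible* if, on every instance,
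$$\chi^2(\nu_{\mathfrak A}\|\mu)\le cB,\qquad {\rm SubOpt}(\mathfrak A)\triangleq\sup_{\nu\in\Pi(\beta)}\nu(r)-\nu_{\mathfrak A}(r)\le\varepsilon .$$
This measures sampling error. For a ground truth $r^\star\neq r$, Cauchy–Schwarz shows that the true sub-optimality is at most $\varepsilon+(1+\sqrt c)\sqrt B\,\|r-r^\star\|_{L^2(\mu)}$.

**Computational complexity.** Let $T(c,\varepsilon)$ be the infimum, over admissible samplers, of the worst-case value of $\mathbb E[\tau]$. Let $N(c,\varepsilon)$ be the least deterministic bound on $\tau$ that an admissible sampler can obey. These correspond to the sequential and batched protocols.

**The informed benchmark.** Suppose that $\mu(A)=s\in(0,1)$ and $\sigma=\sqrt{Bs}\le1$. Then
$$\sigma\,\mu(\cdot\mid A)+(1-\sigma)\,\mu(\cdot\mid A^c)\in\Pi(\beta),\tag{1}$$
because $s\le\sigma$, and hence $\sigma^2/s+(1-\sigma)^2/(1-s)\le B+1$.

Every sampler satisfies $\nu_{\mathfrak A}(A)\le s\,\mathbb E[\tau]$. Taking $r=\mathbf 1_A$ and $\sigma=2\varepsilon<1$ gives
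$$\mathbb E[\tau]\ge B/(4\varepsilon),\tag{2}$$
whatever the slack, and even if the instance is known. Conversely, given a target's likelihood ratio up to normalization, $n$ proposals suffice to sample any target in $\Pi(\beta)$ within total variation $2\beta/(en)$ (Shin et al., 2026, Corollary 1). We therefore call $\beta/\varepsilon$ the *informed cost*.

## 3 Algorithms & Analyses: Sequential and Batched Sampling

### 3.1 Sequential Sampling: LR and the Staircase

**Layered resampling (Appendix B).** LR cuts the range of the likelihood ratio at heights $\beta\ell_1<\dots<\beta\ell_k$. The bottom layer solves an empirical coverage-constrained problem on a small batch and selects an incumbent response.

A higher layer $j$ must detect rarer responses, so it needs about $\beta\ell_{j+1}^2$ proposals. However, the coverage constraint lets it carry probability at most $1/\ell_j$. LR runs it only with that probability, and it may then replace the incumbent. Two further parameters, $\delta$ and $\theta$, move a small amount of budget from the higher layers to the bottom one.

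**Theorem 3.1 (Properties of LR).** *Let $k\ge2$, $\delta\in(0,1/20]$ and $\theta\in(0,1]$. Let $1=\ell_0<\ell_1<\dots<\ell_k$ satisfy $\pi\triangleq\sum_{j=1}^{k-1}1/\ell_j\le\delta/4$. On every instance:*

1. $\mathbb E[\tau]=O\big(\beta\sum_{j=0}^{k-1}\ell_{j+1}^2/\ell_j\big)$, *with an absolute constant;*
2. $\chi^2(\nu_{\rm LR}\|\mu)\le(1+(k-1)\theta)(1+5\delta)B$;
3. ${\rm SubOpt}({\rm LR})\le1/\ell_k+(1-\theta)\pi+e^{-\delta^2\ell_1^2}$.

The next result shows that no stopping rule has a better exponent.

**Theorem 3.2 (Lower Bound).** *Let $c\ge1$ and $k=\lfloor c\rfloor$, and put*
$$\eta=\frac{k+1-c}{5(k+2)},\qquad R=\frac{4\sqrt c}{\eta},\qquad t=(\varepsilon R^{k+1})^{-1/(1-2^{-k})}.$$
*If $t\ge2k$, then $T(c,\varepsilon)\ge\eta Bt/k$. This holds even if $\mu$ is known and the verifier takes at most $k+2$ values.*

**Theorem 3.3 (Integer Staircase).** *Let $c\ge1$ and $k=\lfloor c\rfloor$. For all $\beta\ge2$ and $\varepsilon\le\varepsilon_0(c)$,*
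$$T(c,\varepsilon)=\Theta\big(\beta\,\varepsilon^{-2^k/(2^k-1)}\big),$$
*with constants depending only on $c$.*

**Corollary 3.4 (Slack Needed for the Informed Cost).** *If $\varepsilon$ is sufficiently small and $c\ge\log_2\log_2(4/\varepsilon)+2$, then $T(c,\varepsilon)=\Theta(\beta/\varepsilon)$ with absolute constants. For each fixed $\gamma\in(0,1)$, if $c\le(1-\gamma)\log_2\log_2(1/\varepsilon)$, then $\varepsilon T(c,\varepsilon)/\beta\to\infty$ as $\varepsilon\to0$.*

**Interpreting the results.** By (1), a valuable set of mass $s$ deserves output probability about $\sqrt{Bs}$. Giving it that probability uses essentially the whole budget, however small $s$ is.

If an even better set of mass $s'\ll s$ exists, the sampler should withdraw from the first set. Doing so requires about $\sqrt{Bs}/s'$ expected proposals. A sampler with fewer proposals pays for both sets. A chain of $k+1$ such sets forces it to pay $k+1$ times, which is why the thresholds are integers.

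### 3.2 Batched Sampling: No Staircase

**Theorem 3.5 (Fixed Batch Size).** *For all $c\ge1$ and $\varepsilon\le1/3$,*
$$\frac{B}{1000\,c\,\varepsilon^2}\le N(c,\varepsilon)\le\Big\lceil\frac{\beta}{\varepsilon^2}\Big\rceil .$$

A fixed batch therefore needs slack $\Omega(1/\varepsilon)$ to reach the informed cost. LR needs only about $\log_2\log_2(1/\varepsilon)$, although it too chooses its number of proposals before seeing any response. Randomizing the batch size accounts for the entire gap.

### 3.3 Other Verifiers and Other Divergences

The number of steps is limited by the resolution of the verifier. In particular, binary verifiers have no steps beyond $c=1$.

**Theorem 3.6 (Verifiers with Few Scores).** *Restrict the instances to verifiers taking at most $m\ge2$ values. If $1\le c<m-1$, Theorem 3.3 holds unchanged. If $c>m-1$, then $T(c,\varepsilon)=\Theta(\beta/\varepsilon)$ for small $\varepsilon$, with constants depending only on $c$ and $m$.*

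The positions of the steps are not specific to $\chi^2$.

**Theorem 3.7 (Power Divergences).** *Fix $\alpha>1$ and $\beta>1$, and replace $\chi^2$ throughout by $\int(d\nu/d\mu)^\alpha d\mu-1$. Put $q=\alpha/(\alpha-1)$. For every non-integer $c>1$, as $\varepsilon\to0$,*
$$T(c,\varepsilon)=\Theta\big(\varepsilon^{-(q-1)/(1-q^{-k})}\big),\qquad k=\lfloor c\rfloor,$$
*with constants depending on $\alpha$, $\beta$ and $c$.*

## 4 Discussions and Future Works

Extra coverage can substitute for knowledge of the score distribution, but the exponent improves only when a whole further copy of the budget is available. The second copy already removes two thirds of the gap between the uninformed and informed exponents.

The results are worst-case statements. The constants in LR are large and have not been optimized, and we report no experiments. Two boundary cases are not covered: $c=m-1$ in Theorem 3.6, and integer $c$ in Theorem 3.7 outside the setting of Theorem 3.3. It would also be interesting to find the shape of a step when $c$ approaches an integer from below as $\varepsilon\to0$.

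# Appendix

## A Literature Review

**Coverage at test time.** The constrained objective and the two protocols come from Mukherjee et al. (2025), who build on Huang et al. (2025). The latter sample from a $\chi^2$-*penalized* policy and bound its regret, without prescribing a radius for the output. Sriraman and Block (2026) analyze Best-of-$N$ and a regularized variant under win-rate.

**Approximate rejection sampling.** Block and Polyanskiy (2023) study the cost of sampling a given target of bounded divergence. Block and Shetty (2026) and Shin et al. (2026) allow an unknown normalizing constant. In our problem the shape of the target also depends on the unknown score distribution.

**Empirical divergence constraints.** Levy et al. (2020, Proposition 1) show that the $\chi^2$-constrained value on a batch of size $n$ has bias $O(\sqrt{\beta\log n/n})$. Our one-layer sampler resamples from the optimizer of that empirical problem, and our use of quantiles follows their analysis. Bhattacharjee et al. (2026) show that one rare, high-reward state makes it expensive to calibrate a policy update to a KL budget. That obstruction resembles a single link of our chain. To our knowledge, the dependence of the sampling exponent on the ratio of two divergence budgets has not been studied.

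**Borrowed ideas.** Giving an algorithm more resources than its comparator goes back to Sleator and Tarjan (1985). Running expensive levels with small probability is the principle of randomized multilevel Monte Carlo (Rhee and Glynn, 2015). Grids with exponents $1-2^{-j}$ are familiar from batched bandits (Perchet et al., 2016). There the integer is a prescribed number of rounds, whereas here it emerges from a continuous constraint.

## B Algorithm Pseudo-code

Put $\beta'=(1+\delta)^2\beta$ and $B'=\beta'-1$. Let $L_0=0$ and $L_j=\beta\ell_j$ for $j\ge1$. For $0\le j<k$, define
$$H_j=L_{j+1}-L_j,\qquad \varphi_j(h)=(L_j+h)^2-L_j^2,\qquad v_j=\frac{\beta}{100L_{j+1}^2},\qquad n_j=\Big\lceil\frac{10^6}{v_j}\Big\rceil .$$
The budgets are $\kappa_0=\beta'$ and $\kappa_j=\theta B'$ for $j\ge1$. The feasible weights are
$$\mathcal W_j=\Big\{w\in[0,H_j]^{n_j}:\ \frac1{n_j}\sum_i\varphi_j(w_i)\le\kappa_j\Big\}.$$
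In $\mathcal W_0$ we also require mean weight $1$. For $j\ge1$, the mean weight is automatically at most $\kappa_j/(2L_j)\le\pi_j\triangleq1/\ell_j$.

> **Algorithm 1: Layered Resampling (LR)**
>
> 1. Set $J=j$ with probability $\pi_j$ for $1\le j<k$, and $J=0$ otherwise.
> 2. Draw $n_0$ responses. Choose $w\in\mathcal W_0$ maximizing $\sum_iw_ir(Y_i)$. Set $Z=Y_i$ with probability $w_i/n_0$. If $J=0$, return $Z$.
> 3. Draw $n_J$ fresh responses. Choose $w\in\mathcal W_J$ maximizing $\sum_iw_i\,(r(Y_i)-r(Z))$.
> 4. Return the fresh response $Y_i$ with probability $w_i/(n_J\pi_J)$. With the remaining probability, return $Z$.

Each optimization has a linear objective and a nonempty compact convex feasible set. We take the maximizer of least norm.

## C Auxiliary Lemmas

Let $Q:[0,1]\to[0,1]$ be the nonincreasing quantile function of $r(Y)$. After random tie-breaking, each draw has a uniform *rank* $U$ with $r(Y)=Q(U)$ almost surely. Small ranks are good.

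A *profile* is a nonnegative, nonincreasing, integrable function on $[0,1]$. A *comparator* is a profile $x$ with $\int x=1$ and $\int x^2\le\beta$. Its primitive $G(u)=\int_0^ux$ satisfies $G(u)\le\sqrt{\beta u}$.

**Lemma C.1 (Comparison by Ranks).** *Suppose that for each comparator there is a continuous distribution function $\widehat G\ge G-\Delta$ on $[0,1]$ with $\nu_{\mathfrak A}(r)\ge\int Q\,d\widehat G$. Then ${\rm SubOpt}(\mathfrak A)\le\Delta$.*

*Proof.* For $\nu\in\Pi(\beta)$, the decreasing rearrangement $x$ of $d\nu/d\mu$ is a comparator. The Hardy–Littlewood inequality gives $\nu(r)\le\int Q\,dG$. Now use $\int Q\,dG=\int_0^1G({\rm Leb}\{Q>a\})\,da$ and the same identity for $\widehat G$. ∎

Given a profile $g$ with primitive $F$, assign the weight $n\big(F(i/n)-F((i-1)/n)\big)$ to the draw with the $i$th smallest of $n$ ranks. These *rank weights* have mean $\int g$ and are at most $\sup g$. By Jensen's inequality, the average of any convex $\varphi$ over them is at most $\int\varphi(g)$. Moreover,
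$$\mathbb E\Big[\frac1n\sum_iw_i\mathbf 1\{U_i\le u\}\Big]=\mathbb E\,F(K/n)\triangleq\mathcal B_nF(u),\qquad K\sim{\rm Bin}(n,u).$$
This is the Bernstein polynomial of $F$. Since $F$ is concave, $\mathcal B_nF$ is concave and at most $F$.

**Lemma C.2 (Loss from a Finite Batch).** *Put $\psi_v(u)=1\wedge\sqrt{u/v}$. For $u\in(0,1]$:*

*(a)* $\mathcal B_nF(u)\ge F(u)\big(1-\frac1{2\sqrt{nu}}\big)_+$.

*(b) If $g$ is constant on $[0,v]$ and $nv\ge M\ge1$, then* $\mathcal B_nF(u)\ge\int_0^u(1-2M^{-1/2}\psi_v)\,g$.

*(c) For $\gamma\in(0,1)$,* $\mathcal B_nF(u)\ge F((1-\gamma)u)\,(1-e^{-\gamma^2nu/2})$.

*Proof.* Let $\lambda=nu$. Concavity and monotonicity give $F(K/n)\ge F(u)(1\wedge K/\lambda)$. Also $\mathbb E(\lambda-K)_+=\frac12\mathbb E|K-\lambda|\le\frac12\sqrt\lambda$. This proves (a). Part (c) follows from the multiplicative Chernoff bound.

For (b), we first show that
$$F(u)-\mathcal B_nF(u)\le M^{-1/2}\psi_v(u)F(u).$$
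For $u\ge v$ this follows from (a). For $u<v$, put $d=nv>\lambda$. Then $F(K/n)\ge F(u)(K\wedge d)/\lambda$, so it suffices to prove $\mathbb E(K-d)_+\le\lambda^{3/2}/d$.

- If $\lambda\ge d/2$, use $\mathbb E(K-\lambda)_+\le\sqrt\lambda/2$.
- If $1\le\lambda<d/2$, use $(K-d)_+\le(K-\lambda)^2/(4(d-\lambda))$, which gives the bound $\lambda/(2d)$.
- If $\lambda<1$, use $(K-d)_+\le K(K-1)/d$, which gives the bound $\lambda^2/d$.

Finally, $\psi_v(u)F(u)\le\frac32\int_0^u\psi_v\,g$, because $g$ is constant on $[0,v]$. ∎

## D Properties of LR (Proof of Theorem 3.1)

**Computational complexity.** We have $\mathbb E[\tau]=n_0+\sum_{j\ge1}\pi_jn_j$ and $n_j=O(\beta\ell_{j+1}^2)$.

**Coverage.** Imagine that all $k$ batches are drawn and weighted. In batch $j$, let $I$ be an independent uniform index, and define $f_j(Y_I)=\mathbb E[w_I\mid Y_I]$. Then $0\le f_j\le H_j$. Since $Y_I\sim\mu$, Jensen's inequality gives $\int\varphi_j(f_j)\,d\mu\le\kappa_j$.

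The incumbent has density $f_0$, and outputs supplied by layer $j\ge1$ have sub-probability density $f_j$. Hence $d\nu_{\rm LR}/d\mu\le\sum_jf_j$. The partial sums $S_j=\sum_{l<j}f_l$ are at most $L_j$, so convexity gives
$$\Big(\sum_jf_j\Big)^2=\sum_j\big[(S_j+f_j)^2-S_j^2\big]\le\sum_j\varphi_j(f_j).\tag{3}$$
Thus $\chi^2(\nu_{\rm LR}\|\mu)\le\sum_j\kappa_j-1=(1+(k-1)\theta)B'$. Since $\beta\le2B$, we have $B'\le(1+5\delta)B$.

**Sub-optimality.** Call profiles $g_0,\dots,g_{k-1}$ *feasible* if $g_j\le H_j$, $\int\varphi_j(g_j)\le\kappa_j$ and $\int g_0=1$. Let $F_j$ be their primitives, and let $a=\sum_{j\ge1}F_j(1)\le\pi$.

Their rank weights lie in the sets $\mathcal W_j$, so each optimization in LR does at least as well as they do. As $Z$ is independent of the fresh batches,
$$\nu_{\rm LR}(r)\ge(1-a)\,\mathbb E\,r(Z)+\sum_{j\ge1}\int Q\,d\mathcal B_{n_j}F_j\ge\int Q\,d\widehat G,$$
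where
$$\widehat G=(1-a)\,\mathcal B_{n_0}F_0+\sum_{j\ge1}\mathcal B_{n_j}F_j .$$

Fix a comparator $x$. By Lemma C.1, it remains to find feasible profiles for which $G-\widehat G$ is at most the claimed bound. The difficulty is that one layer may have no budget to spare. We arrange for the other layers to absorb its sampling error.

*Step 1: the heavy layer.* Put $y=(1+\delta)x$. Then $\|y\|_2^2\le\beta'\le2\beta$, and monotonicity gives $y(u)\le\sqrt{2\beta/u}$. Since $\ell_1\ge4/\delta\ge80$, we have $\int_{y>L_1/2}y\le2\|y\|_2^2/L_1\le\delta$. Consequently,
$$\int_{y\le L_1/2}y\ge1,\qquad\int_{y\le L_1/2}y^2\ge1,\qquad\int(y-L_1)_+\le\frac{\|y\|_2^2}{4L_1}\le\frac\delta4.\tag{4}$$

Write $[y]_j=((y\wedge L_{j+1})-L_j)_+$ for the $j$th slice, and put $b_j=\int\varphi_j([y]_j)-\mathbf 1\{j=0\}$. By (4), all $b_j$ are nonnegative. Since $\sum_j\varphi_j([y]_j)\le y^2$, their sum is at most $B'$. Let $i$ maximize $b_i$. Then $b_j\le B'/2$ for all $j\ne i$.

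*Step 2: the profiles.* Put $L=L_i$, $L'=L_{i+1}$, $\omega=v_i/100$, and
$$z=1.01\,\big(y+2L'\mathbf 1_{[0,\omega]}\big).$$
We have $2L'\sqrt\omega=0.02\sqrt\beta$ and $\|y\|_2\le1.05\sqrt\beta$. The triangle inequality gives $\|z\|_2^2-\|y\|_2^2\le0.07\beta$, and in particular $\|z\|_2^2\le2\beta$. Define the profiles
$$h_j=[z]_j\vee H_j\mathbf 1_{[0,v_j]}\quad(j\ne i),\qquad h_i=\Big(\big(\sqrt{y^2+L^2}\wedge L'\big)-L\Big)\mathbf 1\{y>L/2\}.$$

For $j\ne i$, use $\varphi_j([z]_j)-\varphi_j([y]_j)\le z^2-y^2$ and $v_j\varphi_j(H_j)\le0.01\beta$. Since $B'\ge\beta/2$,
$$\int\varphi_j(h_j)\le\mathbf 1\{j=0\}+B'/2+0.08\beta\le\mathbf 1\{j=0\}+B'.$$
The same final bound holds for $j=i$, by $\varphi_i(h_i)\le y^2\mathbf 1\{y>L/2\}$ and (4). In particular, $\int h_j\le\pi_j$ for $j\ge1$.

As $h_0\ge y\wedge L_1$, (4) gives a least $u^\circ$ with $\int_0^{u^\circ}h_0=1$. By Cauchy–Schwarz, $u^\circ\ge1/(2\beta)>v_0$. The profiles
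$$g_0=h_0\mathbf 1_{[0,u^\circ]},\qquad g_j=\theta h_j\quad(j\ge1)$$
are feasible.

*Step 3: a pointwise inequality.* With $\rho=1/500$, we claim that
$$h_i-L'\mathbf 1_{[0,\omega]}+\sum_{j\ne i}(1-\rho\psi_{v_j})h_j\ \ge\ y-(z-L_k)_+.\tag{5}$$

Put $\Lambda=(1-\rho)L'$ and $P=h_i+\sum_{j<i}(1-\rho\psi_{v_j})h_j$. We first show that $P\ge y\wedge\Lambda$. If $i=0$, then $P=y\wedge L'$. If $i\ge1$, then $P\ge h_i+(1-\rho\psi)(z\wedge L)$ with $\psi=\psi_{v_{i-1}}$, because $v_j$ decreases in $j$. There are two cases.

- Where $y\le L/1.01$, we get $P\ge1.01(1-\rho)y\ge y$.
- Where $y>L/1.01$, we get $P\ge(\sqrt{y^2+L^2}\wedge L')-\rho\psi L$. Here $L'-\rho\psi L\ge\Lambda$. Moreover, $L/y(u)\ge L\sqrt{u/(2\beta)}\ge\psi(u)/15$, so
$$\sqrt{y^2+L^2}-y\ge\frac{L^2}{3y}\ge\frac{\psi L}{45}\ge\rho\psi L .$$

Thus $P\ge y\wedge\Lambda$ in both cases. For the layers above $i$, use $(1-\rho)z\ge y+2L'\mathbf 1_{[0,\omega]}$ to obtain
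$$\sum_{j>i}(1-\rho\psi_{v_j})h_j\ge(1-\rho)(z-L')_+-(z-L_k)_+\ge(y-\Lambda)_++L'\mathbf 1_{[0,\omega]}-(z-L_k)_+ .$$
This also holds when $i=k-1$ and the sum is empty. Adding the two bounds proves (5).

*Step 4: ranks $u\le u^\circ$.* First omit the factor $\theta$. For $j\ne i$, apply Lemma C.2(b) with $M=10^6$. For layer $i$, the primitive is at most $L'u\wedge\sqrt{2\beta u}$, so Lemma C.2(a) bounds its loss by
$$L'u\wedge\sqrt{\beta/n_i}\le L'(u\wedge\omega).$$
Restoring $\theta$ costs at most $(1-\theta)\pi$. Also $\int(z-L_k)_+\le\|z\|_2^2/(4L_k)\le1/\ell_k$. Integrating (5) over $[0,u]$ therefore gives
$$\sum_j\mathcal B_{n_j}F_j(u)\ge(1+\delta)G(u)-1/\ell_k-(1-\theta)\pi .$$
Now $\widehat G\ge(1-a)\sum_j\mathcal B_{n_j}F_j$ and $(1-a)(1+\delta)\ge1$. Hence $\widehat G(u)\ge G(u)-1/\ell_k-(1-\theta)\pi$.

*Step 5: ranks $u>u^\circ$.* Let $u'=(1-\delta/4)u\ge1/(4\beta)$. For $j\ge1$, the profile $g_j$ vanishes outside $[0,v_1]\cup\{z>L_1/2\}$. This is an initial interval of length at most $8/(\beta\ell_1^2)\le u'$, so $F_j(u')=F_j(1)$.

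Concavity and (4) give
$$\int_0^{u'}h_0\ge(1-\delta/4)\max\{1,\ (1+\delta)G(u)-\delta/4\}\ge G(u).$$
For the last inequality, use the first entry if $G(u)\le3/4$. Otherwise use the second, which is then at least $G(u)+\delta/2$. Hence $F_0(u')\ge G(u)$.

Apply Lemma C.2(c) with $\gamma=\delta/4$. Since $n_ju/32\ge\ell_1^2$,
$$\widehat G(u)\ge(1-e^{-\delta^2\ell_1^2})\big((1-a)G(u)+a\big)\ge G(u)-e^{-\delta^2\ell_1^2}.$$
Steps 4 and 5 and Lemma C.1 complete the proof. ∎

## E A Chain of Rare Sets (Proof of Theorem 3.2)

Let $\mu$ be uniform on $[0,1]$. For $0\le j\le k$, put
$$\sigma_j=t^{-(1-2^{-j})},\qquad a_j=\varepsilon R^{j+1}.$$
Then $\sigma_0=1$, $\sigma_{j+1}^2=\sigma_j/t$ and $\sigma_k=a_k$. Choose disjoint sets $A_0,\dots,A_k$ with masses $s_0=1/\beta$ and $s_j=\sigma_j^2/B$ for $j\ge1$. They fit because $1/\beta+k/(Bt)\le1$.

Instance $j$ has the verifier
$$r_j=\sum_{l\le j}\frac{a_l}{\sigma_l}\mathbf 1_{A_l},$$
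which takes at most $k+2$ values, all in $[0,1]$. Suppose that an admissible sampler has $\mathbb E[\tau]\le\eta Bt/k$ on each of these instances. Let $\nu_j$ be its output law on instance $j$.

**Instance $j$ forces mass onto $A_j$.** Some policy in $\Pi(\beta)$ gives $A_j$ mass $\sigma_j$: use (1) for $j\ge1$, and $\mu(\cdot\mid A_0)$ for $j=0$. Hence $\nu_j(r_j)\ge a_j-\varepsilon$.

For $l\ge1$, Cauchy–Schwarz gives $\nu_j(A_l)\le\sqrt{(1+cB)s_l}\le\sqrt{2c}\,\sigma_l$. The final bound is trivial for $l=0$. Therefore
$$\frac{a_j}{\sigma_j}\nu_j(A_j)\ge a_j-\varepsilon-\sqrt{2c}\sum_{l<j}a_l\ge a_j\Big(1-\frac{2\sqrt{2c}}R\Big)\ge(1-\eta)a_j .$$

**That mass persists on instance $k$.** For $j<k$, run the sampler on instances $j$ and $k$ with the same draws and private randomness. The runs agree unless the run on instance $j$ draws from $\bigcup_{l>j}A_l$, a set of mass at most $ks_{j+1}$. Since $\{\tau\ge n\}$ is independent of $Y_n$, this event has probability at most
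$$ks_{j+1}\sum_{n\ge1}\mathbb P_j(\tau\ge n)\le k\cdot\frac{\sigma_j}{Bt}\cdot\frac{\eta Bt}k=\eta\sigma_j .$$
Thus $\nu_k(A_j)\ge(1-2\eta)\sigma_j$ for every $j\le k$.

**The budget is exceeded.** Cauchy–Schwarz on each $A_j$ gives
$$1+\chi^2(\nu_k\|\mu)\ge\sum_{j=0}^k\frac{\nu_k(A_j)^2}{s_j}\ge(1-2\eta)^2\big(1+(k+1)B\big).$$
Since $B\ge1$, it follows that $\chi^2(\nu_k\|\mu)\ge\big(k+1-4\eta(k+2)\big)B>cB$. This contradicts admissibility. ∎

## F Choosing the Layers (Proofs of Theorem 3.3 and Corollary 3.4)

The lower bound in Theorem 3.3 is Theorem 3.2, since $B\ge\beta/2$.

**One layer.** Run only the bottom layer, with no cap, budget $\beta$, and $n=\lceil\beta/\varepsilon^2\rceil$ proposals. The Jensen argument of Appendix D gives $\chi^2\le B$. Every comparator is itself feasible, and Lemma C.2(a) gives $G-\mathcal B_nG\le\frac12\sqrt{\beta/n}\le\varepsilon$. Lemma C.1 settles $k=1$.

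**Fixed $k\ge2$.** Take
$$t=(3/\varepsilon)^{1/(1-2^{-k})},\quad\ell_j=t^{1-2^{-j}},\quad\delta=\frac{4k+\sqrt{\ln(3/\varepsilon)}}{\sqrt t},\quad\theta=1-10\delta .$$
For small $\varepsilon$ we have $\delta\le1/20$. Also $\pi\le k/\sqrt t\le\delta/4$, so Theorem 3.1 applies.

Each ratio $\ell_{j+1}^2/\ell_j$ equals $t$, so $\mathbb E[\tau]=O(k\beta t)$. Since $k\ge2$, the divergence is at most
$$\big(k-10\delta(k-1)\big)(1+5\delta)B\le kB .$$
Both $1/\ell_k$ and $e^{-\delta^2\ell_1^2}$ are at most $\varepsilon/3$. Finally, $(1-\theta)\pi\le10k\big(4k+\sqrt{\ln(3/\varepsilon)}\big)/t=o(\varepsilon)$. This proves Theorem 3.3. ∎

**Growing slack: sufficiency.** Put $D=4/\varepsilon$ and $k=\lceil\log_2\log_2D\rceil$. Take $\theta=1$, $\delta=1/(20k)$, and $\ell_j=2^{j-k}D^{1-2^{-j}}$ for $j\ge1$. Then
$$\ell_k\ge D/2,\qquad\ell_1\ge\sqrt D/\log_2D,\qquad\ell_{j+1}^2/\ell_j\le2^{j-k+2}D .$$
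For small $\varepsilon$, Theorem 3.1 gives cost $O(\beta D)$, divergence at most $(k+\frac14)B\le cB$, and sub-optimality at most $\varepsilon$. The matching lower bound is (2).

**Growing slack: necessity.** Since $T$ is nonincreasing in $c$, we may take $c=k=\lceil(1-\gamma)\log_2\log_2(1/\varepsilon)\rceil$. In Theorem 3.2, both $1/\eta$ and $R$ are then polynomial in $k$. For small $\varepsilon$ we have $t\ge2k$, and
$$\log_2\frac{\varepsilon T(c,\varepsilon)}\beta\ge2^{-k}\log_2\frac1\varepsilon-O(k\log k)\ge\frac12\Big(\log_2\frac1\varepsilon\Big)^\gamma-O(k\log k)\to\infty .$$
This proves Corollary 3.4. ∎

## G Fixed Batch Size (Proof of Theorem 3.5)

The upper bound is the one-layer sampler of Appendix F.

For the lower bound, consider an admissible sampler with $\tau\le N$, and let $\mu$ be uniform on $[0,1]$. Split $[0,1]$ into $D=\lfloor B/(4\varepsilon^2)\rfloor\ge B/(8\varepsilon^2)$ equal cells $I_1,\dots,I_D$. Since $2\varepsilon\le\sqrt{B/D}\le1$, (1) shows that on the verifier $\mathbf 1_{I_i}$ the output lies in $I_i$ with probability at least $\varepsilon$.

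Form $S\subseteq\{1,\dots,D\}$ by including each index independently with probability $1/N$. Let $\nu_S$ be the output law on the verifier $\sum_{i\in S}\mathbf 1_{I_i}$.

A successful run on $\mathbf 1_{I_i}$ visits at most $N-1$ other cells. Given $i\in S$, the run is unchanged if none of those cells is selected, which has probability at least $(1-1/N)^{N-1}\ge1/e$. Hence $\mathbb E[\nu_S(I_i)\mid i\in S]\ge\varepsilon/e$. By Cauchy–Schwarz and Jensen's inequality,
$$2cB\ge1+cB\ge\mathbb E\sum_iD\,\nu_S(I_i)^2\ge\frac{D^2\varepsilon^2}{e^2N}\ge\frac{B^2}{64e^2N\varepsilon^2}.$$
The claim follows because $128e^2<1000$. ∎

## H Verifiers with Few Scores (Proof of Theorem 3.6)

If $c<m-1$, then $\lfloor c\rfloor+2\le m$, so Theorem 3.2 applies. Suppose that $c>m-1$. The lower bound is (2). For the upper bound, choose $\delta\in(0,1/2]$ with $(1+2\delta)^2(m-1)\le c$.

**The sampler.** Cauchy–Schwarz gives, as in Theorem 2.1 of Mukherjee et al. (2025), that every comparator satisfies
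$$G(u)\le G^\circ(u)\triangleq1\wedge\big(u+\sqrt{Bu(1-u)}\big)\le\sqrt{\beta u}.$$
Let $F(u)=\min\{1,(1+\delta)G^\circ(u),\beta u/\varepsilon\}$. Since $(1+\delta)\sqrt{\beta u}-\beta u/\varepsilon\le\varepsilon$, we have $F\ge\min\{1,(1+\delta)G^\circ\}-\varepsilon$.

A concave distribution function is a mixture of uniform ones. Thus $F(u)=\int(1\wedge u/v)\,P(dv)$, with $\int P(dv)/v=F'(0+)\le\beta/\varepsilon$.

Draw $v\sim P$, and generate $n=\lceil M(1/v+\beta/\varepsilon)\rceil$ responses, where $M=16/\delta^2$. Sort them by score, breaking ties at random. Select one in proportion to the rank weights of $v^{-1}\mathbf 1_{[0,v]}$. The expected cost is $O(M\beta/\varepsilon)$, and the output rank has a concave distribution function $\widehat G\le F$.

**Sub-optimality.** Where $(1+\delta)G^\circ(u)\le1$, Lemma C.2(b) gives $\widehat G(u)\ge F(u)/(1+\delta)\ge G^\circ(u)-\varepsilon$. Elsewhere $\beta u\ge4/9$, and Lemma C.2(c) with $\gamma=\delta/(1+\delta)$ gives
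$$\widehat G(u)\ge F\big(u/(1+\delta)\big)-e^{-1/\varepsilon}\ge G^\circ(u)-2\varepsilon,$$
using the concavity of $G^\circ$. So the sub-optimality is at most $2\varepsilon$, and we may halve $\varepsilon$.

**Coverage.** The function $D(u)=\widehat G(u)-u$ is concave and vanishes at $0$ and $1$. It satisfies
$$0\le D(u)\le(1+2\delta)\sqrt{Bu(1-u)}.$$
For $u\le1/\beta$, this follows from $\widehat G\le(1+\delta)G^\circ$ and $\sqrt{\beta u}\le2\sqrt{Bu(1-u)}$. For $u>1/\beta$, it follows from $D(u)\le1-u$.

The score levels divide the ranks into intervals with at most $m-1$ interior endpoints $u_l$. The output density is constant on each level set. Hence $\chi^2$ equals the energy $\int(\bar D')^2$ of the piecewise linear interpolant $\bar D$ of $D$ at the endpoints.

Consider the tent on $[0,1]$ with apex $(u_l,D(u_l))$. It lies below $D$, and its energy is $D(u_l)^2/(u_l(1-u_l))\le(1+2\delta)^2B$. The maximum of these tents agrees with $D$ at all the endpoints, and its energy is at most the sum of theirs. Linear interpolation minimizes energy, so $\chi^2\le(m-1)(1+2\delta)^2B\le cB$. ∎

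## I Power Divergences (Proof of Theorem 3.7)

For $t>1$, put $\sigma_j=t^{-(1-q^{-j})/(q-1)}$, so that $\sigma_0=1$ and $\sigma_{j+1}^q=\sigma_j/t$. In both bounds we choose $t$ with $\sigma_k=\Theta(\varepsilon)$, which makes $t$ of the claimed order.

**Lower bound.** Fix $\eta\in(0,1/2)$ with $(1-2\eta)^\alpha(1+(k+1)B)>1+cB$. Let $C=((1+cB)/B)^{1/\alpha}$, $R=2C/\eta$ and $a_j=\varepsilon R^{j+1}$. Choose $t$ so that $\sigma_k=a_k$.

Use the verifiers of Appendix E with masses $s_0=\beta^{1-q}$ and $s_j=B^{1-q}\sigma_j^q$ for $j\ge1$. For small $\varepsilon$, these sets fit in $[0,1]$ and $s_j\le\sigma_j$. The quantity $\sigma_j^\alpha/s_j^{\alpha-1}$ equals $\beta$ for $j=0$ and $B$ otherwise. Hence the same comparison policies are feasible.

Hölder's inequality gives $\nu_j(A_l)\le C\sigma_l$, and so $\nu_j(A_j)\ge(1-\eta)\sigma_j$ as before. If $\mathbb E[\tau]\le\eta B^{q-1}t/k$ on all these instances, the coupling gives $\nu_k(A_j)\ge(1-2\eta)\sigma_j$. Then
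$$\int\Big(\frac{d\nu_k}{d\mu}\Big)^\alpha d\mu\ge\sum_j\frac{\nu_k(A_j)^\alpha}{s_j^{\alpha-1}}\ge(1-2\eta)^\alpha\big(1+(k+1)B\big)>1+cB,$$
a contradiction.

**Upper bound.** Since $c>k$, we can fix $\delta\in(0,1/20]$ with
$$\kappa\triangleq(1+\delta)^{2\alpha}\beta-1+\delta\le cB/k .$$
Choose $t$ so that $\sigma_k=\varepsilon$. Run LR with $L_0=0$ and $\kappa_0=\kappa+1$. For $j\ge1$, take $L_j=\sigma_j^{1-q}$, $\kappa_j=\kappa$ and $\pi_j=\kappa\sigma_j$. In every layer, take
$$\varphi_j(h)=(L_j+h)^\alpha-L_j^\alpha,\qquad v_j=\delta L_{j+1}^{-\alpha},\qquad n_j=\lceil16/(\delta^2v_j)\rceil .$$
For $j\ge1$ we have $\varphi_j(h)\ge h/\sigma_j$, so the mean weight is at most $\pi_j$. Also $\sum_j\pi_j\to0$. The algorithm is therefore well defined for small $\varepsilon$, and its cost is $O(\sum_j\sigma_j/\sigma_{j+1}^q)=O(t)$. Inequality (3) holds with exponent $\alpha$ by convexity, so the divergence is at most $k\kappa\le cB$.

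Lemma C.1 holds with comparators satisfying $\int x^\alpha\le\beta$. Given one, put $z=(1+\delta)^2x$, and take $h_j=[z]_j\vee H_j\mathbf 1_{[0,v_j]}$ in *every* layer. For $j\ge1$,
$$\int(z-L_j)_+\le L_j^{1-\alpha}\int z^\alpha=O(\sigma_j).$$
For small $\varepsilon$ this gives $\int(z\wedge L_1)\ge1$, and hence $\int(z\wedge L_1)^\alpha\ge1$. Since $v_j\varphi_j(H_j)\le\delta$, it follows that $\int\varphi_j(h_j)\le\kappa_j$ for all $j$. Truncate $h_0$ at the point $u^\circ$ where its mass reaches $1$. Hölder's inequality gives $u^\circ\ge(\kappa+1)^{1-q}$, which exceeds $v_0$ for small $\varepsilon$.

For $u\le u^\circ$, Lemma C.2(b) and $a\to0$ give
$$\widehat G(u)\ge(1-a)(1-\delta/2)\int_0^u(z\wedge L_k)\ge G(u)-O(\varepsilon).$$

For $u>u^\circ$, put $u'=(1-\delta/4)u$. For small $\varepsilon$, the higher profiles are supported in $[0,u']$ and $\int(z-L_1)_+\le\delta/4$. The argument of Step 5 in Appendix D then gives $\widehat G(u)\ge G(u)-e^{-\Omega(t)}$.

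Thus the sub-optimality is $O(\varepsilon)$. Rescaling $\varepsilon$ by a constant completes the proof. ∎
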